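\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Pp}{\mathcal{P}}
\newcommand{\RE}{R^{\rightarrow}}
\newcommand{\RW}{R^{\leftarrow}}
\newcommand{\eb}{{\triangleright}}
\newcommand{\wb}{{\triangleleft}}

\title{Maximal Terminal Sets For Deadlock-Free Traffic Optimization Of Railway Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study where the horizons of a railway traffic optimization model may end without causing a deadlock. Vujanic and Hill proved recursive feasibility when the terminal state leaves a slot free at every node. We extend this guarantee, on every network, to a larger class of \emph{resolvable} states that is recognized in cubic time. We then show that the class is exact on networks of single-track corridors between yards, for arbitrary station capacities and train positions: a state is free of deadlock if and only if it is resolvable. On these networks deadlocks are detected without an integer program, horizons of one stage suffice, and successive horizons may regress. We finally prove that deadlock detection becomes NP-complete when trains can leave a line at intermediate points, even if no node of the line has more than two slots. These results answer the questions of Oriolo and Russo Russo on lines with through traffic, on general lines, and on trees with buffers of size at most two.
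\end{abstract}

\section{Introduction}

\begin{table}[!htbp]
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$I$, $\mathcal N$ & Trains and nodes\\
$b_v$ & Number of slots at node $v$\\
$x_t$ & State at time $t$\\
$f$, $F$ & A horizon, and the horizon that reaches all destinations\\
$x^f$ & State at the end of horizon $f$\\
$\Pp(t,x_t,f)$ & Scheduling model from $x_t$ with horizon $f$\\
$e_v$, $w_v$ & Numbers of eastbound and westbound trains at a corridor node\\
$\RE$, $\RW$ & Room in an interval for an eastbound or a westbound train\\
\hline
\end{tabular}
\caption{Main notation.}
\end{table}

A dispatcher that plans only a few stages ahead can send trains into positions from which they cannot all reach their destinations. Vujanic and Hill~\cite{VH} prevent this with a terminal condition. They call a state \emph{safe} if all trains are at nodes and every node has a free slot. Their main theorem says that feasible horizons ending in safe states are recursively feasible, provided that they never regress. It also says that a state is free of deadlock exactly when their search for such a horizon succeeds.

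This condition has two costs. The search solves a sequence of mixed-integer feasibility problems. Moreover, in dense traffic the nearest safe state can be half a network away. Vujanic and Hill leave open whether better terminal conditions exist. Our goal is to find the weakest one, and to determine when it can be tested efficiently.

The central notion is that of a \emph{one-way node}, a full node whose trains all continue to the same neighbor. After describing the model in Section~\ref{sec:model}, we show in Section~\ref{sec:rf} that on a tree one never has to park a train so that a new one-way node arises. On a corridor, the existing ones can then be removed one at a time, and a counting condition on the initial state decides whether each removal is possible. This leads to Theorem~\ref{thm:main}. It enlarges the terminal set of~\cite{VH} for general networks and gives the largest possible terminal set for networks of single-track corridors.

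Section~\ref{sec:hard} shows that exactness cannot be extended efficiently to networks with junctions unless $\mathrm P=\mathrm{NP}$. One line with side exits and at most two slots per node is already hard (Theorem~\ref{thm:hard}).

\section{Literature Review}

Deciding whether items with fixed routes can all be delivered through finite buffers is known as the Deadlock Safety Problem. Arbib, Italiano and Panconesi~\cite{AIP} proved it NP-hard on grids with unit buffers and on trees with buffers of size at most three. They showed that trees with unit buffers are easy. B{\l}a\.zewicz et al.~\cite{B} gave a polynomial algorithm when all buffers have size at least two, and Doshi et al.~\cite{Doshi} give a linear-time test for multi-track railways. Railways that mix one-slot and larger nodes fall between these cases.

The closest work on mixed capacities is by Oriolo and Russo Russo~\cite{ORR}. They consider \emph{wise} states, in which all one-slot nodes are empty, and give a polynomial criterion for them that is sufficient on all graphs and exact on trees. They ask for the complexity of arbitrary states on lines, and single out the case in which every item travels to an end of the line. They also ask about trees with buffers of size at most two. Theorem~\ref{thm:main} puts the special case in P, and Theorem~\ref{thm:hard} shows that the other two problems are NP-complete. To our knowledge all three had remained open. Our Proposition~\ref{prop:clean} develops their idea that items should pass through one-slot nodes without staying there.

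In the railway literature, Simon, Jaumard and Le~\cite{SJL} avoid and detect deadlocks in a simulation model by reserving resources. Exact methods for general networks use integer programming~\cite{Tick} or satisfiability~\cite{Lut}, and the case of two long trains is polynomial~\cite{Easy}. Related complexity results concern agents that remain at their targets~\cite{AGHU} and connections with deadlines~\cite{FPR}. Our reduction uses neither feature.

\section{Railway System and Traffic Model}
\label{sec:model}

We use the system of~\cite{VH}. The network is a connected graph whose edges are single or double tracks. Node $v$ has $b_v\ge1$ slots. It is a \emph{yard} if $b_v=\infty$ and \emph{finite} otherwise. Each train follows a given simple path and is \emph{delivered}, and removed, when it enters the last node. As in~\cite{VH}, destinations are yards unless we say otherwise.

A finite node whose degree is not two is a \emph{junction}. A \emph{corridor} is a maximal path of finite nodes of degree two, so each of its two outer neighbors is a yard or a junction. A \emph{corridor network} has only single tracks and no junctions. Its lines may branch and form cycles through yards, and its stations may have any capacities.

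\subsection{Schedules and Moves}

A train holds a slot at a node from its departure towards that node until its departure from it. A train on an edge is therefore counted at the node ahead. A horizon $f=(f_i)_{i\in I}$ assigns $f_i$ further stages to train $i$, and $x^f$ is the state in which all of them have been completed.

The model $\Pp(t,x_t,f)$ chooses departure times for these stages. Each train performs its stages in order, with positive travel times. No slot is held by two trains at once, and a train keeps the slot in which its horizon ends. A single track carries one train at a time, and a double track one per direction. The objective plays no role here. The state $x_t$ is \emph{deadlocked} if $\Pp(t,x_t,F)$ is infeasible.

A node is \emph{full} if all its slots are held. A \emph{move} advances one train to its next node, which must not be full.

\begin{lemma}\label{lem:moves}
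If moves lead from $x_t$ to $x^f$, then $\Pp(t,x_t,f)$ is feasible. The converse holds if all tracks are single and the finite nodes induce a forest, and in particular on corridor networks.
\end{lemma}

\begin{proof}
Given the moves, let the trains on edges arrive and then execute one move at a time. Conversely, sort the departures of a schedule by time. Among simultaneous departures, a train that takes over a slot of a finite node must come after the train releasing it. A cycle of such requirements gives a closed walk in a forest. Some edge would then be entered from both ends at once, which a single track forbids.
\end{proof}

\section{Terminal Sets and Recursive Feasibility}
\label{sec:rf}

We first illustrate how long safe horizons can be.

\begin{example}\label{ex:gap}
Two yards are joined by $n$ two-slot nodes, each holding one train of each direction. A safe state has at most $n$ trains on these nodes, so at least $n$ trains must reach a yard. If $f_i\le h$ for all $i$, at most $2h$ trains do. Every safe horizon therefore has $\max_i f_i\ge n/2$.

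Yet the horizon with $f_i=1$ for all $i$ is feasible. Advance the eastbound trains, leader first, and then the westbound trains. Theorem~\ref{thm:main} will show that this horizon is recursively feasible.
\end{example}

\begin{definition}[Recursive feasibility]
A horizon $f$ with $\Pp(t,x_t,f)$ feasible is \emph{recursively feasible} if there are states $x^0=x^f,x^1,\dots,x^K$, the last with all trains delivered, that have the following property. After any feasible schedule towards $x^k$ has been followed for any length of time, the model with terminal state $x^{k'}$ is feasible for every $k'\ge k$.
\end{definition}

\subsection{One-Way Nodes}

\begin{definition}[One-way node, clean run]
A node is \emph{one-way} if it is full and all its trains have the same next node. A \emph{run} is a sequence of consecutive moves of one train. It is \emph{clean} if the node where it ends is not one-way afterwards.
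\end{definition}

Every occupied one-slot node is one-way. A completed clean run leaves no new one-way node, and the only one-way node it can touch is its starting node.

\begin{proposition}\label{prop:clean}
Let the network be a tree, with destinations of any capacity. If moves can deliver all trains, then so can a sequence of clean runs.
\end{proposition}

\begin{proof}
Fix a sequence of moves that delivers all trains. The legality and the effect of a move depend only on the contents of the two nodes it involves. Hence any rearrangement that preserves the order of the moves at each node is legal, and takes each node through the same contents.

Suppose that a move from $u$ to $v$ makes $v$ one-way. The arriving train is then still at $v$. The next move involving $v$ is a departure to the common next node, which differs from $u$ because routes are simple. Link these two moves. The links partition the moves into \emph{chains}. A chain never turns back, so it follows a simple path of the tree. At each node of this path its moves are consecutive, so every node linearly orders the chains that visit it.

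Two chains that meet share a subpath and both traverse all its edges. Two moves on the same edge have the same order at both of its ends. The chains are therefore ordered in the same way at all common nodes, and we write $P\prec P'$ for this relation.

The relation is acyclic, by the usual argument for intersecting subtrees (cf.~\cite{Gav}). Root the tree, and in a shortest cycle choose the chain $P$ whose top node $z$ is deepest. Its predecessor and its successor meet $P$ and have top nodes no deeper than $z$, so both contain $z$. The order at $z$ places the predecessor strictly before the successor. They are thus distinct, and $P$ can be omitted from the cycle, a contradiction.

We may now execute the chains one after another, in an order extending $\prec$. Just before a chain along $v_0,\dots,v_k$, none of $v_1,\dots,v_k$ is full. Cut the chain wherever the departing train differs from the arriving one, and execute the pieces from last to first. Each piece is a legal run of a train that was at its starting node before the chain began, and the resulting state is unchanged. The piece ending at $v_k$ is clean because the chain ends there. Every other piece restores the earlier number of trains at its final node, which is therefore not full.
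\end{proof}

\subsection{Resolvable States}

Fix a state and a corridor with nodes $1,\dots,n$ from west to east. Denote its outer neighbors by $0$ and $n+1$, using two copies if they coincide. Let $e_v$ and $w_v$ count the eastbound and westbound trains at $v$. Put $\bar b_v=b_v$ if $b_v\ge2$ and $\bar b_v=0$ if $b_v=1$. A node that is not one-way holds at most $\bar b_v$ trains in total and at most $b_v-1$ of either direction.

For $0\le a<c\le n+1$ define the \emph{rooms}
\begin{align}
\RE(a,c)&=\min_{a<k\le c}\Big\{\sum_{a<v<k}(\bar b_v-e_v-w_v)+\sum_{k\le v<c}(b_v-1-e_v)\Big\},\label{eq:room}\\
\RW(a,c)&=\min_{a\le k<c}\Big\{\sum_{a<v\le k}(b_v-1-w_v)+\sum_{k<v<c}(\bar b_v-e_v-w_v)\Big\}.\notag
\end{align}
We instead set $\RE(a,n+1)=\infty$ if $n+1$ is a yard, and $\RW(0,c)=\infty$ if $0$ is a yard.

List $0$, the one-way nodes of the corridor, and $n+1$ in increasing order. An inner entry $u$, whose current neighbors in the list are $a<u<c$, may be \emph{deleted} if
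\begin{equation}\label{eq:delete}
u\text{ points east and }\RE(u,c)\ge1,\qquad\text{or}\qquad u\text{ points west and }\RW(a,u)\ge1.
\end{equation}
The rooms always refer to the original state. An \emph{admissible order} is an order in which all inner entries can be deleted.

\begin{definition}[Resolvable state]
A state is \emph{resolvable} if every corridor has an admissible order, no junction is one-way, and no full node lies on a cycle of finite nodes.
\end{definition}

On a corridor network the last two conditions always hold.

\begin{proposition}\label{prop:corridor}
Consider one corridor and the trains in it.
\begin{enumerate}[i)]
\item If it has an admissible order, then moves that enter no junction lead to a state in which it has no one-way node.
\item If $0$ and $n+1$ are yards and moves can bring all its trains to them, then it has an admissible order.
\end{enumerate}
\end{proposition}

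\begin{proof}
We begin with ii). By Proposition~\ref{prop:clean}, the corridor can be emptied by clean runs. Each initial one-way node is untouched until a run starts there. Order these nodes by the time of that run.

Consider the turn of $u$, which by symmetry points east, and let $c$ be the next entry of the list. If $c=n+1$ there is nothing to prove. Otherwise $u$ and $c$ have been untouched so far. Just after the run, the open interval $(u,c)$ thus contains its original trains and one more eastbound train, and it has no one-way node.

Fix $k$ with $u<k\le c$. Consider the new train, the trains originally in $(u,k)$, and the eastbound trains originally in $[k,c)$. Each is now either in $(u,k)$ or eastbound in $[k,c)$. Hence
\[
1+\sum_{u<v<k}(e_v+w_v)+\sum_{k\le v<c}e_v\ \le\ \sum_{u<v<k}\bar b_v+\sum_{k\le v<c}(b_v-1).
\]
This holds for every $k$, so $\RE(u,c)\ge1$.

For i), call a corridor node with at least two slots a \emph{station}. We follow the admissible order and maintain two invariants between deletions.
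\begin{enumerate}[(1)]
\item The one-way nodes of the corridor are the remaining inner entries. No move has touched them or a junction.
\item If a train of some direction has ever left a station, that station currently holds a train of this direction.
\end{enumerate}

Our tool is a \emph{shift} from a node $y$ to a non-full node $z$. It requires that $y$ hold a train heading towards $z$ and that no node between them be one-way. Let $y_1,\dots,y_r$ be the full nodes between them, in order, and put $y_0=y$ and $y_{r+1}=z$. Each of $y_1,\dots,y_r$ holds trains of both directions. For $j=r,\dots,0$, run a train from $y_j$ to $y_{j+1}$. In terms of counts, $y$ loses a train of this direction, $z$ gains one, and nothing else changes.

Let $u$ be the next entry to delete, say pointing east, and let $c$ follow it in the list. A station $v$ in $(u,c)$ is \emph{accepting} if it is not full and holds at most $b_v-2$ eastbound trains. If $c$ is a yard, it is accepting too. Any other station $v$ in $(u,c)$ is either full with trains of both directions, or \emph{saturated}, meaning that it holds $b_v-1$ eastbound trains and no westbound train.

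\emph{Case 1: there is an accepting node.} Shift from $u$ to the first one. It does not become one-way, and $u$ is no longer full. The stations in between hold eastbound trains, and so does $u$ if it is a station. Both invariants hold after $u$ is deleted.

\emph{Case 2: there is none, but in $(u,c)$ a station $y$ with at least two westbound trains lies east of a saturated station.} Shift from $y$ to the nearest saturated station to its west. That station becomes full with trains of both directions. The stations in between are full and keep their westbound counts, and $y$ retains a westbound train. The invariants are preserved and $y$ is now accepting, so Case~1 applies.

\emph{Case 3: neither case applies.} Let $k$ be the first saturated station in $(u,c)$, or $k=c$ if there is none. Each $v\in(u,k)$ now holds $\bar b_v$ trains, and each $v\in[k,c)$ holds $b_v-1$ eastbound trains. By invariant (1), no train has entered or left $(u,c)$. If $k<c$, then by invariant (2) no westbound train has ever left $k$. So the number of trains in $(u,k)$ plus the number of eastbound trains in $[k,c)$ still has its original value. The term of~\eqref{eq:room} for this $k$ is zero, which contradicts $\RE(u,c)\ge1$.
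\end{proof}

Once the one-way nodes are gone, the state is wise and the criterion of~\cite{ORR} applies. The case we need has a short direct proof.

\begin{proposition}\label{prop:finish}
Suppose that no node is one-way and no full node lies on a cycle of finite nodes. Then moves lead to a safe state, and from there deliver all trains.
\end{proposition}

\begin{proof}
Let $G_0$ be the graph induced by the finite nodes. For a train at a full node $v$, let $C$ be the component of $G_0-v$ containing its next node, or $C=\emptyset$ if that node is a yard. Choose the full node and the train so that $|C|$ is smallest.

Suppose that $C$ contains a full node $v'$. It has two trains with different next nodes, and it lies on no cycle of $G_0$. The set associated with one of these trains therefore avoids $v$. This set is contained in $C\setminus\{v'\}$, contradicting the choice.

So $C$ has no full node, and the chosen train can run to the first yard on its route. This reduces the number of full nodes and preserves the hypothesis. When no full node remains, the trains can run to their destinations one at a time.
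\end{proof}

\subsection{Recursive Feasibility}

Algorithm~\ref{alg:test} searches for an admissible order. Algorithm~\ref{alg:horizon} uses it to build horizons with a prescribed bound $h\ge1$.

\begin{algorithm}[!htbp]
\caption{Test A Corridor For An Admissible Order}\label{alg:test}
\begin{algorithmic}[1]
\State compute the list and all rooms
\ForAll{list entries $a<c$, by increasing $c-a$}
\If{no entry lies between $a$ and $c$} $T(a,c)\gets$ true
\Else{} $T(a,c)\gets$ [some entry $u\in(a,c)$ satisfies $T(a,u)$, $T(u,c)$ and \eqref{eq:delete}]
\EndIf
\EndFor
\State \Return $T(0,n+1)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Compute A Horizon Of At Most $h$ Stages}\label{alg:horizon}
\begin{algorithmic}[1]
\State $f\gets0$
\While{some train $i$ with $f_i<h$ has a move from $x^f$ to a resolvable state}
\State $f_i\gets f_i+1$
\EndWhile
\State \Return $f$
\end{algorithmic}
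\end{algorithm}

\begin{theorem}[Deadlock characterization and maximal recursive feasibility]\label{thm:main}
On every network:
\begin{enumerate}[a)]
\item Every safe state is resolvable, and resolvability is decidable with $O(|I|+|\mathcal N|^3)$ arithmetic operations.
\item The state $x_t$ is not deadlocked if and only if $\Pp(t,x_t,f)$ is feasible for some $f$ with $x^f$ resolvable. Every such $f$ is recursively feasible.
\end{enumerate}
On a corridor network, moreover:
\begin{enumerate}[a),start=3]
\item The state $x_t$ is not deadlocked if and only if it is itself resolvable. A feasible horizon $f$ is recursively feasible if and only if $x^f$ is resolvable.
\item If $x_t$ is not deadlocked and $F\ne0$, Algorithm~\ref{alg:horizon} returns in polynomial time a recursively feasible horizon $f\neq0$ with $f_i\le h$ for all $i$. It can be restarted at any moment of any feasible schedule for $f$, without regard to earlier horizons.
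\end{enumerate}
\end{theorem}

\begin{proof}
a) A safe state has no full node, so it is resolvable. In Algorithm~\ref{alg:test}, $T(a,c)$ states that all entries between $a$ and $c$ can be deleted while $a$ and $c$ remain. The recursion is correct because the deletions on the two sides of the last deleted entry are independent. Prefix sums give all rooms in $O(n^3)$ operations, and the table takes $O(n^3)$ more. Corridors are disjoint, and the remaining conditions need only a scan of the trains and a search for bridges.

b) From a resolvable state, apply Proposition~\ref{prop:corridor}\,i) to each corridor with a one-way node. Such a corridor contains a full node, so none of its nodes lies on a cycle of finite nodes. No other finite node is affected. Proposition~\ref{prop:finish} then applies. Thus moves deliver all trains from every resolvable state.

Now let $f$ be feasible with $x^f$ resolvable, and let $x^0,\dots,x^K$ be the states along these moves. Suppose that a schedule towards $x^k$ has been partly executed. Its remainder, followed by the moves from $x^k$ to $x^{k'}$, is a feasible schedule towards $x^{k'}$. Hence $f$ is recursively feasible and $x_t$ is not deadlocked. Conversely, if $x_t$ is not deadlocked we can take $f=F$.

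c) We have just seen that resolvable states are not deadlocked. If $x_t$ is not deadlocked, Lemma~\ref{lem:moves} gives moves that deliver all trains. Fix a corridor, and keep only the moves that its initial trains make until they first reach a yard. These remain legal when all other trains are removed. Proposition~\ref{prop:corridor}\,ii) gives an admissible order, so $x_t$ is resolvable.

If $f$ is recursively feasible, follow a schedule for it to completion. The system is then in state $x^f$ and the full-horizon model is feasible, so $x^f$ is resolvable. The converse is part b).

d) The algorithm constructs moves from $x_t$ to a resolvable $x^f$, so Lemma~\ref{lem:moves} and part b) apply. The first move of a sequence that delivers all trains leads to a resolvable state by c), so $f\ne0$. There are at most $|I||\mathcal N|$ iterations with at most $|I|$ tests each. Finally, by b), no state visited by a feasible schedule for $f$ is deadlocked.
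\end{proof}

\begin{remark}
The moves in part b) pass through a safe state. From there, Proposition~1 of~\cite{VH} leads to any safe state in which no train is further back. When $x^f$ is itself safe, this recovers the recursive feasibility statement of~\cite{VH}. In part d), every departure shortens a remaining route, so all trains are delivered if each schedule is followed at least until its first departure. On networks with junctions resolvability is only sufficient, and it complements the criterion of~\cite{ORR} without containing it.
\end{remark}

Part c) covers the through-traffic lines of~\cite{ORR}, since attaching a yard beyond each end does not change which instances can be emptied. The next example shows why Algorithm~\ref{alg:test} does not simply delete entries greedily.

\begin{example}[The order matters]
Between two yards, let nodes $1,2,3$ have one slot and an eastbound train each. Let node $4$ have three empty slots, and let nodes $5,6$ have one slot and a westbound train each. The order $5,6,3,2,1$ is admissible, because $\RW(3,5)=2$ and $\RW(3,6)=1$. One may also delete $3,2,5$ in this order. The process then stops, because $\RE(1,6)=\RW(1,6)=0$.
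\end{example}

\section{Computational Limits of Exact Terminal Sets}
\label{sec:hard}

We now allow trains to leave a line at intermediate nodes.

\begin{theorem}\label{thm:hard}
On a path with $b_v\in\{1,2\}$ and arbitrary destinations, it is NP-complete to decide whether moves can deliver all trains. With destinations at yards, it is NP-complete to decide whether a state is not deadlocked, or whether a feasible horizon is recursively feasible, on single-track trees of maximum degree three whose finite nodes have at most two slots.
\end{theorem}

At most $|I||\mathcal N|$ moves can be made, so these problems are in NP by Lemma~\ref{lem:moves}. The second statement follows from the first. Attach a yard to each destination, and extend the routes ending there by one edge. A train entering its old destination can continue to the yard at once, so the instances are equivalent. Also, the horizon $f=0$ is recursively feasible exactly when the state is not deadlocked. It remains to prove hardness on paths.

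\subsection{Construction}

We reduce from 3-SAT through a covering problem with pairs of intervals, of the kind studied by Arkin et al.~\cite{Arkin}. Assume that every literal occurs, adding clauses $(y\vee\neg y\vee y)$ if necessary. Number the occurrences $1,\dots,m$ so that those of each literal are consecutive. We call an interval of occurrences a \emph{window}.

For each variable, form a pair consisting of the windows of its two literals. For each clause with occurrences $j_1,j_2,j_3$, form the two pairs $(\{j_1\},\{j_2\})$ and $(\{j_2\},\{j_3\})$. One window from each of these two pairs can cover any two occurrences of the clause, but not all three. Hence the formula is satisfiable if and only if one can select a window from each pair so that $1,\dots,m$ are covered.

Let $p$ be the number of pairs, and regard their $2p$ windows as distinct objects. Put
\[
s=3p,\qquad \nu=s+ms+m,\qquad U=2\nu+1.
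\]
A clause pair has \emph{budget} $\lambda=U$, and a variable pair has budget $\lambda=2mU$. Let $B_j=4mU$ if $j$ is the first occurrence of a literal, and $B_j=U$ otherwise. With $H_0=D_0=0$, define
\[
H_j=B_1+\dots+B_j,\qquad D_j=1+\#\{\text{windows ending before }j\},\qquad Q_j=B_j+D_j-D_{j-1}.
\]
Thus $Q_1+\dots+Q_j=H_j+D_j$. For a window $X=[\alpha,\beta]$ in a pair with budget $\lambda$, put $d_X=H_\alpha+\lambda$. Then
\begin{align}
d_X&\le H_{\beta+1}\quad\text{if }\beta<m,\label{A1}\\
d_X&>H_{\alpha-1}+\lambda+\nu,\label{A2}\\
d_X&>H_\beta+\lambda/2+\nu,\label{A3}\\
d_X&>1+2(\lambda+m).\label{A4}
\end{align}
Indeed, \eqref{A1} follows from $B_{\beta+1}\ge\lambda$, \eqref{A2} from $B_\alpha>\nu$, and \eqref{A4} from $H_\alpha\ge4mU$. For \eqref{A3}, note that $H_\beta-H_\alpha$ is zero for a clause window and at most $(m-1)U$ for a variable window.

Call a two-slot node a \emph{loop}. We write $[E]$, $[W]$ and $[EW]$ for a loop with one eastbound train, one westbound train, or one of each. We write $\circ$ for an empty one-slot node, and $\eb$ or $\wb$ for a one-slot node with an eastbound or westbound train. These last trains are \emph{blockers}, and a blocker is \emph{waiting} until it first moves. Exponents denote repetition, and subscripts are labels. The line is
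\[
\circ\ \ \eb_{m+1}[E]^{B_m}\ \eb_m\cdots\eb_2[E]^{B_1}\ \eb_1\ \ Z_1\cdots Z_p\ \ [W]_1\wb^{Q_1}\cdots[W]_m\wb^{Q_m}\ \ \circ .
\]
It has one \emph{zone} for each pair $(X,X')$, namely
\[
Z=\eb^{\lambda}\ [E]\ \circ\ [EW]^{d_X+1}\ \circ\ [EW]^{d_{X'}+1}\ [W]^{\lambda}\ \wb .
\]
The westbound train in the last loop of the block $[EW]^{d_X+1}$ is \emph{special}, and we also call it $X$. Its destination is the node $\circ$ just before that block, so $d_X$ loops separate it from its destination. The same holds for $X'$. All other trains travel to the ends of the line. The construction has polynomial size.

A loop without an eastbound train has an \emph{E-vacancy}, and a loop without a westbound train has a \emph{W-vacancy}. Suppose that a train runs into a vacancy of its own direction. If it came from a loop, we say that the vacancy has moved to that loop. If it was a waiting blocker, we say that it has \emph{consumed} the vacancy. E-vacancies thus move west and W-vacancies move east. Delivering a special train creates a W-vacancy. The E-vacancy of $[W]_j$ is called \emph{signal $j$}.

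The idea is that each zone can give one special train a head start of $\lambda$ loops. Signal $j$ releases $B_j$ W-vacancies, and these advance the special trains. The next signal is released only if $D_j$ special trains have been delivered.

\subsection{From a Cover to a Schedule}

Suppose that the selected windows cover $1,\dots,m$. A loop with a vacancy is not full. A vacancy can therefore travel one loop at a time, as long as it meets no waiting blocker and no vacancy of its own kind.

First treat each zone as follows, with $X$ its selected train. Bring its $\lambda$ E-vacancies to the $\lambda$ loops just west of $X$, and its W-vacancy to the loop just west of those. None of these loops is full, so $X$ can run into the W-vacancy and advance by $\lambda+1$ loops. Then send the W-vacancy to the blocker $\wb$ of the zone, and the E-vacancies one by one to its blockers $\eb$. The zones now contain no vacancies and no waiting blockers.

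Next perform phases $j=1,\dots,m$, stopping as soon as no $\wb$ is waiting. At the start of phase $j$, the groups $\wb^{Q_1},\dots,\wb^{Q_{j-1}}$ have left. Send signal $j$ west until $\eb_j$ consumes it. Then, while there are W-vacancies east of $\eb_{j+1}$, send the easternmost one to the first waiting $\wb$. Deliver each special train as soon as no loop separates it from its destination.

Every vacancy from a block $[E]^{B_k}$ advances every remaining special train by one loop. So phase $j$ delivers, at the latest, all special trains whose windows end before $j$, by~\eqref{A1}. It also delivers, at the latest, a selected train whose window contains $j$, since $d_X-\lambda=H_\alpha\le H_j$. At least $H_j+D_j$ vacancies have thus been supplied, and the group $\wb^{Q_j}$ has left.

When no $\wb$ is waiting, every full node holds an eastbound train. Repeatedly run such a train from the easternmost full node to the east end. Once no node is full, deliver the remaining trains one at a time.

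\subsection{From a Schedule to a Cover}

Suppose that all trains can be delivered. By Proposition~\ref{prop:clean} we may use clean runs. Between runs, each loop then holds at most one train of each direction, and one-slot nodes hold only waiting blockers. Split every run at each vacancy of its own direction that it passes. The pieces are still clean. Now no vacancy passes another of its own kind, and none passes a waiting blocker.

Let $t_j$ be the moment just after the first run of the easternmost blocker of $\wb^{Q_j}$, and let $t_0$ be the start. We consider only runs up to $t_m$.

\textbf{E-vacancies.} No eastbound train is delivered in this period, so no E-vacancy is created. Read the waiting blockers $\eb$ as opening parentheses and the E-vacancies as closing ones. Moving a vacancy does not change this word, and consuming one deletes an adjacent matched pair. Therefore the E-vacancies of a zone stay in that zone and can be consumed only by its own blockers, the westernmost blocker being last. Signal $j$ is matched with $\eb_j$. The blocker $\eb_{m+1}$ is unmatched and keeps waiting, so only special trains are delivered.

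\textbf{At least $D_j$ special trains are delivered by $t_j$.} All W-vacancies originate west of the groups $\wb^{Q_k}$. The blockers of these groups therefore leave from west to east, and $t_1<\dots<t_m$. Up to $t_j$ the blocker $\eb_{j+1}$ is waiting, since signal $j+1$ has not moved or does not exist. So only $H_j$ vacancies from the blocks $[E]^{B_k}$ are available by then.

At most $s=3p$ W-vacancies originate in the zones: $p$ initial ones and $2p$ from deliveries. As $Q_1>s$, some vacancy has traversed all zones by $t_1$. Hence all $p$ blockers $\wb$ of the zones have consumed a vacancy by then. If $N_j$ special trains are delivered by $t_j$, counting W-vacancies gives
\[
p+Q_1+\dots+Q_j\le H_j+p+N_j,\qquad\text{that is,}\qquad N_j\ge D_j.
\]

\textbf{Progress of a special train.} A loop that a special train passes without stopping holds a westbound train and is not full, so it has an E-vacancy. Consider a run, other than the last, in which the train advances by $1+k$ loops. It makes a W-vacancy jump over $k$ E-vacancies, and we count these as $k$ \emph{crossings}. Two given vacancies cross at most once, because afterwards they move apart. For the same reason the train uses each W-vacancy at most once. For a delivered train $X$,
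\begin{equation}\label{eq:progress}
d_X=\#\{\text{W-vacancies used}\}+\#\{\text{crossings}\}+\#\{\text{E-vacancies passed in the last run}\}.
\end{equation}

While a zone retains one of its own E-vacancies, its westernmost blocker is waiting, and no W-vacancy can enter. No special train of the zone is delivered during this time. Indeed, the first one would have had at its disposal just one W-vacancy and at most $\lambda+m$ E-vacancies. Then \eqref{eq:progress} would give $d_X\le1+2(\lambda+m)$, contrary to~\eqref{A4}.

This has two consequences. First, the last run of a special train passes only signals, and hence at most $m$ loops. Second, a zone's own E-vacancies are crossed only by its initial W-vacancy. If $\omega_X$ counts the crossings of this kind made by $X$, then each zone satisfies
\begin{equation}\label{eq:budget}
\omega_X+\omega_{X'}\le\lambda .
\end{equation}

Signal $k$ can be in the zones only after $t_{k-1}$, and only while $\eb_k$ is waiting. As long as $\eb_k$ waits, at most $H_{k-1}+s$ W-vacancies ever appear east of it. At least $Q_1+\dots+Q_{k-1}\ge H_{k-1}$ of them have been consumed by $t_{k-1}$. So special trains cause at most $s$ crossings with signal $k$.

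For a train $X$ delivered by $t_j$, equation~\eqref{eq:progress} now yields
\begin{equation}\label{eq:bound}
d_X\le(H_j+s)+(\omega_X+ms)+m=H_j+\omega_X+\nu .
\end{equation}

\textbf{The cover.} Select the windows with $\omega_X>\lambda/2$. By~\eqref{eq:budget} there is at most one in each pair. Fix $j$. Since $N_j\ge D_j$, some train $X=[\alpha,\beta]$ with $\beta\ge j$ is delivered by $t_j$. Comparing \eqref{eq:bound} with \eqref{A2}, and using $\omega_X\le\lambda$, gives $\alpha\le j$. Comparing it with \eqref{A3} gives $\omega_X>\lambda/2$. Thus $X$ is selected and contains $j$. Completing the selection arbitrarily gives a cover, so the formula is satisfiable. This proves Theorem~\ref{thm:hard}. \qed

\section{Conclusions}

Safe terminal states can be replaced by resolvable ones on every network. On networks of single-track corridors between yards no weaker terminal condition is possible. There, a cubic-time test decides deadlock and produces recursively feasible horizons of one stage, where safe horizons may need a number of stages linear in the size of the network. Side exits make the exact test NP-complete, even with at most two slots per node.

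Our results concern feasibility only, and we have not measured how shorter horizons affect throughput. We leave open the complexity on trees with a bounded number of yards. Another open case is an exact test for double tracks, on which the scheduling model lets two opposing trains exchange slots simultaneously.

\end{document}
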